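# Neural Collapse as a Transient: The Width Threshold for Deep Cross-Entropy Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Depth pushes a classifier away from neural collapse (NC) and toward low-rank solutions, while width is believed to push it back. We determine which effect wins in the deep unconstrained features model with $K$ classes and $L\ge2$ linear layers of width $d$. Training is unregularized cross-entropy gradient flow from i.i.d. Gaussian weights of variance $\epsilon^2/d$. For large $K$, the outcome is governed by the effective width $D=d\epsilon^{2(L-1)}$. NC forms once $D\ge K\log^2K$, and the network then drifts away from it at a rate that we determine up to constants. If $D\gtrsim K^{4L/(L+1)}\log K$, the drift is reversed and training converges to exact NC. If $D$ is smaller than this by a polylogarithmic factor, NC dissolves into a solution of lower rank. We prove dissolution up to this threshold for every $\epsilon\le1$ when $L\le3$, and for small initialization at every depth.

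## 1 Introduction

Late in training, the class means and classifier weights of a deep network tend to form a simplex equiangular tight frame. This is neural collapse (Papyan et al., 2020). Its standard model is the unconstrained features model (UFM), in which the features are trained as free variables (Mixon et al., 2020; Fang et al., 2021).

With several layers, NC stops being optimal, because solutions of lower rank do better (Súkeník et al., 2024; Garrod & Keating, 2024). Garrod, Keating & Thrampoulidis (2026), henceforth GKT, showed that this happens without any regularization. They also identified two competing dynamical effects. Under a structured Hadamard initialization, depth amplifies differences between singular values. Under Gaussian initialization, infinite width aligns the velocity of the logits at time zero with the simplex.

These results concern different initializations, and neither says where a randomly initialized network ends up. GKT list both random initialization and finite width as open. *How wide must a network be to overcome the bias of depth? When NC is observed, is it the limit of training, or a stage that training passes through?*

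### 1.1 Contributions

We answer these questions for many classes, following gradient flow (GF) from Gaussian initialization to infinite time. There are two width scales.

**Formation: nearly linear width suffices.** If $D\ge K\log^2K$, the network fits the data close to NC. Over a long subsequent phase, its distance from NC has exact order $\sqrt{K/D}\,(\log 1/\mathcal L)^{(L-1)/(L+1)}$, where $\mathcal L$ is the loss (Theorem 3.1).

**Survival: the threshold is $K^{4L/(L+1)}$.** Above this effective width, up to logarithms, GF converges to NC (Theorem 3.2). Below it, GF leaves NC for good and loses rank (Theorem 3.3, which has a side condition when $L\ge4$). Between the two scales, NC is a transient.

### 1.2 Related Work

For $L=1$, Ji et al. (2022) analyzed the max-margin landscape, and Garrod et al. (2025) proved convergence to NC under Hadamard initialization. For $L\ge2$, the closest results are Theorems 4.3–4.5 of GKT. They give the norm at which NC becomes stable under Hadamard dynamics, the amplification of singular values, and the initial velocity. Garrod & Keating (2024) proposed that width favors NC, on the basis of a dimension count.

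Amplification by depth also underlies incremental learning in matrix factorization (Arora et al., 2019; Gissin et al., 2020). Chizat et al. (2024) derived the infinite-width limit of deep linear networks, with finite-width bounds over a fixed number of steps. Our threshold appears only when fluctuations are tracked over unbounded times and growing $K$. Jacot et al. (2024) obtain NC in wide networks trained with square loss and weight decay. Gawade et al. (2026) give a depth–width law for within-class variability in Bayesian linear networks.

We use Lyu & Li (2020) in two ways. We quote their theorem on limit points, and we adapt their proof of margin monotonicity to a different norm.

## 2 Background

**Deep UFM.** There are $Kn$ samples, ordered by class, and sample $j$ has label $k_j$. The parameters $\theta=(W_0,\dots,W_L)$ are the features $W_0\in\mathbb R^{d\times Kn}$, the hidden layers $W_1,\dots,W_{L-1}\in\mathbb R^{d\times d}$, and the classifier $W_L\in\mathbb R^{K\times d}$. The logits are $Z=W_L\cdots W_0$, and $P$ is their columnwise softmax. We study
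$$\dot\theta=-\nabla\mathcal L,\qquad \mathcal L=-\sum_j\log P_{k_jj},$$
with all entries of $\theta(0)$ independent $\mathcal N(0,\epsilon^2/d)$.

Let $S=I_K-\frac1K1_K1_K^T$. The row $1_K^TW_L$ is constant in time and affects neither the loss nor the other gradients. We therefore replace $W_L$ by $SW_L$, so that $Z$ has zero column sums.

We write $\|\cdot\|$ for the operator norm, $|\cdot|_\infty$ for the largest absolute entry, $|\theta|$ for the Euclidean norm, and $\hat Z=Z/\|Z\|_F$.

**Deep neural collapse.** Put $\Pi=n^{-1/2}S\otimes1_n^T$, so that $\Pi\Pi^T=S$.

**Definition 2.1 (DNC).** A *DNC configuration* has the form $W_l=\rho\,U_{l+1}U_l^T$, where $\rho>0$, $U_0=\Pi^T$, $U_{L+1}=S$, and $U_l^TU_l=S$ for all $l$. Equivalently, the layers are balanced and $Z$ is a positive multiple of $\Pi$.

**Theorem 2.2 (Lyu & Li, 2020, Section 4 and App. G).** *If $\mathcal L<\log2$ at some time, then $|\theta|\to\infty$, and every limit point of $\theta/|\theta|$ is a positive multiple of a KKT point of*
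$$\min\ \tfrac12|\theta|^2\quad\text{subject to}\quad Z_{k_jj}-Z_{kj}\ge1\quad(k\ne k_j).\tag{1}$$

**Standing assumptions.** We fix $L\ge2$, $n\ge1$ and an arbitrary exponent $\kappa$, and let $K\to\infty$ with
$$0<\epsilon\le1,\qquad d\le K^\kappa,\qquad D:=d\epsilon^{2(L-1)}\ge K\log^2K .$$
Positive constants $c,C$ depend only on $L,n,\kappa$ and may change between occurrences. "With high probability" (w.h.p.) means with probability tending to one.

## 3 Width Decides the Fate of Neural Collapse

### 3.1 Collapse Forms, and Then Drifts

We measure progress by $\tau=\log(1/\mathcal L)$. Let
$$\tau_*=\min\Big\{(D/K)^{\frac{L+1}{2(L-1)}},\ (D/\log K)^{\frac{L+1}{4L}},\ K\Big\}.$$
The standing assumptions give $\tau_*/\log K\to\infty$.

**Theorem 3.1.** *W.h.p., $\tau$ reaches $c\tau_*$, and at all times with $\log K\le\tau\le c\tau_*$,*
$$c\sqrt{K/D}\;\tau^{\frac{L-1}{L+1}}\ \le\ \|\hat Z-\hat\Pi\|_F\ \le\ C\sqrt{K/D}\;\tau^{\frac{L-1}{L+1}}.$$
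*Moreover, when $\mathcal L=K^{-p}$ for any fixed $p\ge1$, the layers are within relative operator-norm distance $o(1)$ of a DNC configuration.*

See App. A.3 for the proof. An experiment stopped at any polynomially small loss would report NC. The lower bound shows that further training degrades it.

### 3.2 Above the Threshold, Collapse Survives

**Theorem 3.2.** *If $D\ge CK^{\frac{4L}{L+1}}\log K$, then w.h.p. $\hat Z(t)\to\hat\Pi$ as $t\to\infty$, and every limit point of $\theta/|\theta|$ is a DNC configuration.*

See App. A.4 for the proof. Since DNC does not minimize (1) (GKT, Theorem 3.1), sufficiently wide networks converge to a suboptimal margin.

### 3.3 Below the Threshold, Collapse Dissolves

**Theorem 3.3.** *Suppose $D\le K^{\frac{4L}{L+1}}/\log^7K$. If $L\ge4$, suppose also that $\epsilon\le K^{-1/4}$ or $D\le K^2$. Then w.h.p. no limit point of $\theta/|\theta|$ is a DNC configuration. Every limit point has a larger normalized margin than DNC, and its logit matrix satisfies*
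$$K-\operatorname{rank}Z\ \ge\ \min\Big\{cK,\ \frac{K^2D^{-\frac{L+1}{2L}}}{\log^2K}\Big\}\ \longrightarrow\ \infty.$$
*If $D\le K^{\frac{2L}{L+1}}/\log K$, the rank is at most $(1-c)K$.*

See App. A.5 for the proof. Together, the three theorems identify the critical exponent.

**Corollary 3.4.** *Let $D=K^{\beta+o(1)}$ with $\beta>1$, and suppose $L\le3$ or $\epsilon\le K^{-1/4}$. Then w.h.p. GF comes within $o(1)$ of DNC. The probability that it converges to DNC tends to $1$ if $\beta>\frac{4L}{L+1}$, and to $0$ if $\beta<\frac{4L}{L+1}$.*

At the standard scale $\epsilon=1$, the critical width is $K^{8/3}$ for $L=2$ and $K^3$ for $L=3$, up to logarithms.

## 4 The Mechanism: A Race Between Depth and the Softmax

This section explains the exponent informally. Write $Z=\mu\Pi+X$ with $X\perp\Pi$.

**Depth amplifies the initial noise.** While the entries of $X$ are small, the residual is nearly proportional to $\Pi$. Each singular value then grows at a rate proportional to its $\gamma$-th power, where $\gamma=2L/(L+1)$. Perturbations therefore grow like $\mu^\gamma$. The entries of $X$ start at size $\epsilon^{L+1}/\sqrt d$ when $\mu\approx\epsilon^{L+1}$, so they later have size $\mu^\gamma/\sqrt D$.

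**The softmax responds late and saturates.** Each wrong class carries only a $1/K$ share of a sample's residual. The restoring force on $X$ thus overtakes the amplification only at $\mu\asymp K$, which is the stability threshold found by GKT. The force is effective only on entries of order one, since a logit far below its competitors no longer contributes to the loss. Survival therefore requires $K^\gamma/\sqrt D\lesssim1$.

**From heuristic to proof.** Convexity of the loss in $Z$ gives a sharp Lipschitz bound on the map from the initialization to the trained logits. Symmetry and Gaussian concentration then control every entry, without an infinite-width limit. An approximate solution of the linearized flow shows that the fluctuations attain this size. Below the threshold, they lift a monotone normalized margin above its DNC value, which rules out any return.

## 5 Conclusion

In the deep UFM, producing NC and keeping it require very different widths. Nearly linear effective width produces NC at every polynomially small loss. Making it permanent takes effective width about $K^{4L/(L+1)}$. NC can thus be what training reliably displays even when it is not the limit of training.

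**Limitations.** The layers are linear, the classes are balanced, and $K\to\infty$. The threshold is located up to a factor of order $\log^8K$. For $L\ge4$ and $\epsilon>K^{-1/4}$, Theorem 3.3 covers only $D\le K^2$. We do not treat $D<K\log^2K$, and we do not decide whether the low-rank limits are softmax codes. Dissolution occurs at superpolynomially small loss, so it is a statement about implicit bias rather than typical training budgets.

## A Proofs

### A.1 Setup

Put $N=L+1$ and $\gamma=2-2/N$. Let $A_l=W_L\cdots W_{l+1}$ and $H_l=W_{l-1}\cdots W_0$, with $A_L=S$ and $H_0=I$. For a $K\times Kn$ matrix $E$ with zero column sums, define
$$V_E=\nabla_\theta\langle E,Z\rangle=(A_l^TEH_l^T)_l,\qquad J\delta=\sum_lA_l\delta_lH_l,\qquad \mathcal KE=JV_E=\sum_lA_lA_l^TEH_l^TH_l .$$
With $Y=I_K\otimes1_n^T$ and $R=Y-P$, GF reads $\dot\theta=V_R$, and $\dot Z=\mathcal KR$. The flow exists for all time, since $|\theta(t)-\theta(0)|^2\le t\mathcal L(0)$. It conserves $\Gamma_l=W_l^TW_l-W_{l-1}W_{l-1}^T$ (Arora et al., 2018).

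If all layers have operator norm at most $r$, then
$$|\langle E,\nabla^2Z[\delta,\delta]\rangle|\le\|E\|r^{N-2}\sum_{k\ne l}\|\delta_k\|_F\|\delta_l\|_F\le(N-1)\|E\|r^{N-2}|\delta|^2.\tag{2}$$

**Levels.** Write $Z=\mu\Pi+X$ with $\mu=\langle\Pi,Z\rangle/(K-1)$. Our clock is the *level* $m=\mu-\mu(0)+\epsilon^N$. Set
$$\rho=m^{1/N},\qquad b=\epsilon^2/\rho^2,\qquad \alpha=\frac{\sqrt n\,K}{e^{\mu/\sqrt n}+K-1}.$$
Then $m^\gamma=\rho^{2N-2}$, and the residual at logits $\mu\Pi$ is exactly $\alpha\Pi$.

**Observables.** We fix a small constant $\omega$, and then large constants $a,B,M$, in this order. Let $m_1=aK$. At levels $m\le m_1$, the *observables* are
$$Z/m,\qquad \mathsf A_l=A_lA_l^T/\rho^{2(L-l)},\qquad \mathsf H_l=H_l^TH_l/\rho^{2l}.$$
At levels $m>m_1$, the only observable is $Z/m$.

The flow and the initial law are symmetric under the group that permutes the classes and the samples within each class. For an observable $\Theta$, let $\Theta^\circ$ be $\Theta$ minus its average over this group. The averages are as follows.

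- The average of $Z$ is $\mu\Pi$, so $Z^\circ=X$.
- The average of $\mathsf A_l$ is a multiple of $S$.
- The average of $\mathsf H_l$ is a combination of $I$, $Y^TY$ and $11^T$, so it acts as a scalar on the row space of $\Pi$.

**Envelopes.** Define
$$\Lambda(m)=\begin{cases}m^\gamma/\sqrt D,&m\le m_1,\\ \Lambda(m_1)\max\{m_1/m,\ \log^{-2}K\},&m>m_1,\end{cases}\qquad x=M\Lambda\sqrt{\log K},\qquad \eta=\frac{M\Lambda\sqrt K}m .$$
A level $\bar m\in[\epsilon^N,K^B]$ is *admissible* if $x,\eta\le\omega$ on $[\epsilon^N,\bar m]$. Put $\chi=x+\eta+b$. Since $\gamma>1$, for admissible $\bar m$ and large $K$,
$$\int_{\epsilon^N}^{\bar m}(x+\eta)\frac{dm}m\le C\omega,\qquad \int_{\epsilon^N}^{\bar m}\chi\,\frac{dm}m\le C.\tag{3}$$

A trajectory is *regular up to $\bar m$* if two conditions hold. First,
$$\|W_l(0)\|\le3\epsilon,\qquad \sigma_{\min}(H_L(0))\ge\epsilon^L/2,\qquad |\mu(0)|\le\epsilon^N/\sqrt K.\tag{4}$$
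Second, until it reaches level $\bar m$, every observable satisfies
$$|\Theta^\circ|_\infty\le x/m,\qquad \|\Theta^\circ\|\le\eta.\tag{5}$$

Condition (4) holds w.h.p. Its first two bounds are standard Gaussian singular value estimates, applied one factor at a time with $Kn=o(d)$. The third follows from $\mathbb E\mu(0)^2=\epsilon^{2N}/(d(K-1))$.

### A.2 Trajectories Are Regular

The constants in Lemmas A.1 and A.2 do not depend on $M$, or on $\omega$ once it is small.

**Lemma A.1.** *While (4) and (5) hold at admissible levels, we have $P_{kj}\asymp\alpha/K$ for $k\ne k_j$, and*
$$\|R-\alpha\Pi\|\le C\alpha x,\qquad \|W_l\|\le\rho(1+C\chi),\qquad \frac{N\alpha m^\gamma}{1+C\chi}\le\dot m\le N\alpha m^\gamma(1+C\chi).$$
*Consequently $\|dW_l/dm\|\le C\rho/m$, and $\|d\Theta/dm\|\le C/m$ for every observable.*

*Proof.* Since $|X|_\infty\le x$, each probability is within a factor $e^{\pm2x}$ of its value at $\mu\Pi$. Every row and column of $R-\alpha\Pi$ therefore has $\ell_1$ norm at most $C\alpha x$, which bounds the operator norm.

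We have $\|Z/m-\Pi\|\le\eta+2b$ and $\|\Gamma_l\|\le9\epsilon^2$. Lemma A.6(i),(ii) gives the bound on $W_l$, and also $\dot Z=\alpha m^\gamma(N\Pi+O(\chi))$.

It remains to show $\dot m\ge c\alpha m^\gamma$, which matters when $b$ is not small. Keeping only the last layer's term in $\langle\Pi,\mathcal K\Pi\rangle$,
$$(K-1)\dot m\ge\alpha\|\Pi H_L^T\|_F^2-C\omega\alpha Km^\gamma .$$
So it suffices to show $\|\Pi H_L^T\|_F^2\ge cKm^\gamma$.

This holds while $m\le2\epsilon^N$ and $\sigma_{\min}(H_L)\ge\epsilon^L/4$. During that time $\|dH_L/dm\|\le C\epsilon^{L-N}$. By (4), it therefore holds up to level $(1+c)\epsilon^N$. Beyond that level $\mu\ge cm$, and the claim follows from
$$(K-1)\mu=\langle\Pi H_L^T,W_L\rangle\le C\sqrt K\rho\,\|\Pi H_L^T\|_F.$$
The final assertions follow from $\|\dot W_l\|\le C\alpha\rho^{N-1}$. ∎

Write $\theta(0)=\epsilon\xi/\sqrt d$, where $\xi$ is standard Gaussian on the centered parameter space.

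**Lemma A.2.** *Let $m$ be admissible. On the set of $\xi$ that are regular up to $m$, the value of each $\Theta^\circ$ at level $m$ is $C\Lambda(m)/m$-Lipschitz in $\xi$, in operator norm.*

*Proof.* Take two such points $\xi,\xi'$, and put $h=|\xi-\xi'|$. If $h\ge2M\sqrt K$, the claim follows from (5). Assume $h<2M\sqrt K$.

We first compare the trajectories at equal times, until one of them reaches the target level. Unprimed quantities, including the running level $m$, refer to the first trajectory. Let $\delta=\theta'-\theta$, $\Delta=Z'-Z$ and $\tilde m=\min(m,m_1)$. We claim that
$$\|\Delta\|_F\le C\Lambda(m)h,\qquad |\delta|/\rho\le C\Lambda(\tilde m)h/\tilde m.\tag{6}$$
This holds at $t=0$. By continuity, it suffices to prove (6) assuming that it has held so far with $C$ replaced by $\sqrt{\log K}$.

That assumption gives $|\mu'-\mu|+|m'-m|\le Cx$. Hence $\alpha'=\alpha(1+O(x))$ and $m'=m(1+O(\eta))$. The bounds of Lemma A.1 on $P$, $R$ and $W_l$ thus hold for both trajectories in terms of the unprimed $\alpha,\rho,x,\chi$. Taylor's formula gives the identity
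$$\frac12\frac d{dt}|\delta|^2=\langle R'-R,\Delta\rangle+\int_0^1\big\langle(1-s)R+sR',\ \nabla^2Z_{\theta+s\delta}[\delta,\delta]\big\rangle\,ds.\tag{7}$$

*Step 1: $m\le m_1$.* The first term in (7) is nonpositive, because $\mathcal L$ is convex in $Z$. By (2) and Lemma A.1,
$$\frac{d\log|\delta|}{d\log m}\le1-\frac1N+C\chi .$$
Now (3) gives $|\delta|\le C(m/\epsilon^N)^{1-1/N}\epsilon h/\sqrt d=C\rho\Lambda h/m$. Also $\|\Delta\|_F\le C\rho^{N-1}|\delta|$. This proves (6) in this range.

*Step 2: the parameters for $m\ge m_1$.* Put $y=|\delta|/\rho$, $y_1=\Lambda(m_1)h/m_1$ and $z=\|\Delta\|_F/m$. Here $y,\eta\le2K^{-1/2}$ and $b\le K^{-2/N}$. By Lemma A.6(iii), the whole segment $[\theta,\theta']$ is layerwise within $\zeta\rho$ of one DNC configuration, where $\zeta=K^{-c}$.

Choose orthonormal bases in which the layers of this configuration, and of $\delta$, are
$$\rho\begin{pmatrix}I&0\\0&0\end{pmatrix},\qquad \delta_l=\begin{pmatrix}u_l&v_l\\w_l&*\end{pmatrix}.$$
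The top-left blocks have size $K-1$, and the last layer has no second block row. At the DNC configuration, $J\delta=\rho^{N-1}(\sum_lu_l,\ v_0)$. Hence
$$\Big\|\sum_lu_l\Big\|_F+\|v_0\|_F\le C\rho(z+\zeta y).\tag{8}$$
At the same configuration,
$$\rho^{2-N}\langle\Pi,\nabla^2Z[\delta,\delta]\rangle=\sum_{k\ne l}\operatorname{tr}(u_ku_l)+2\sum_{l\ge1}\operatorname{tr}(v_lw_{l-1})\le\Big\|\sum_lu_l\Big\|_F^2+|\delta|^2 .$$

The Hessian of the loss in one logit column is the variance form of its softmax distribution. Between $Z$ and $Z'$, all probabilities are at least $c\alpha/K$. Since the columns of $\Delta$ sum to zero,
$$\langle R'-R,\Delta\rangle\le-c(\alpha/K)\|\Delta\|_F^2.\tag{9}$$
Substituting into (7),
$$\frac12\frac d{dt}|\delta|^2\le\alpha m\Big[\Big(C-\frac{cm}K\Big)z^2+\big(1+C(x+\zeta)\big)y^2\Big].$$
For large $a$, the coefficient of $z^2$ is negative. Lemma A.1 then gives $d\log y/d\log m\le C(\chi+\zeta)$. By (3) and $m\le K^B$, we obtain $y\le Cy_1$.

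*Step 3: the logits for $m\ge m_1$.* Conservation gives $\|\Gamma_l'-\Gamma_l\|_F\le C\epsilon^2h/\sqrt d\le Cb\rho^2y_1$. Up to a Frobenius error $C\zeta\rho^2y$, the top-left block of this matrix is $\rho(u_l+u_l^T-u_{l-1}-u_{l-1}^T)$. Taking $\zeta\ge b$ and using (8),
$$\|u_l+u_l^T\|_F+\|v_0\|_F\le C\rho(z+\zeta y_1)\qquad\text{for every }l.$$
At the DNC configuration, the variations of $A_lA_l^T$ and of $H_l^TH_l$ (for $l\ge1$) are
$$\rho^{2(L-l)-1}\sum_{k>l}(u_k+u_k^T),\qquad \rho^{2l-1}\begin{pmatrix}\sum_{k<l}(u_k+u_k^T)&v_0\\v_0^T&0\end{pmatrix}.$$
It follows that $\|(\mathcal K'-\mathcal K)R'\|_F\le C\alpha m^\gamma(z+\zeta y_1)$.

On matrices with zero column sums, $cm^\gamma\preceq\mathcal K\preceq Cm^\gamma$, where the lower bound comes from the term $l=0$. Also $\|d\mathcal K/dm\|\le Cm^{\gamma-1}$. Define
$$\Psi^2=m^\gamma\langle\Delta,\mathcal K^{-1}\Delta\rangle\asymp\|\Delta\|_F^2.$$
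Using $\dot\Delta=\mathcal K(R'-R)+(\mathcal K'-\mathcal K)R'$ and (9),
$$\frac{d\Psi}{dm}\le\Big(\frac Cm-\frac cK\Big)\Psi+C\zeta y_1 .$$
For large $a$, the coefficient of $\Psi$ is at most $-1/m_1$. Therefore $\Psi(m)\le\Psi(m_1)m_1/m+C\zeta m_1y_1\le C\Lambda(m)h$. This completes the proof of (6).

*Step 4: equal levels.* Suppose the unprimed trajectory reaches the target level first. At that time, (6) gives $m-m'\le C\Lambda h/\sqrt K$, and hence $\|\Theta'-\Theta\|\le C\Lambda h/m$ for every observable. By Lemma A.1, advancing the primed trajectory to level $m$ changes $\Theta'$ by at most $C(m-m')/m$. Subtracting group averages at most doubles the difference. ∎

**Proposition A.3.** *For any admissible $\bar m$, w.h.p. the trajectory is regular up to $\bar m$.*

*Proof.* We use Gaussian concentration in the following form. Suppose $F$ is $\ell$-Lipschitz on a set $\mathcal G$ with $\mathbb P(\mathcal G)\ge\frac12$, and $\mathbb E[F;\mathcal G]=0$. Extend $F$ to an $\ell$-Lipschitz function on the whole space. Its variance is at most $\ell^2$, so $|\mathbb EF|\le2\ell$, and
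$$\mathbb P\big(|F|>\ell(2+s)\big)\le2e^{-s^2/2}.\tag{10}$$

Take a grid of levels from $\epsilon^N$ to $\bar m$, with spacing at most $\Lambda(\epsilon^N)=\epsilon^N/\sqrt d$. Since $\epsilon^{-2}\le d\le K^\kappa$, it needs at most $K^{C_0}$ points, where $C_0$ does not depend on $M$.

Let $\mathcal G$ be the event of regularity up to a grid level $m$, and assume inductively that $\mathbb P(\mathcal G)\ge\frac12$. The event is invariant under the symmetry group, so $\mathbb E[\Theta^\circ;\mathcal G]=0$ at level $m$. By Lemma A.2, we may apply (10) to $F=u^T\Theta^\circ v$, for unit vectors $u,v$, with $\ell=C\Lambda/m$.

Do so for coordinate vectors with $s=C\sqrt{\log K}$, and for $\frac14$-nets of the unit spheres with $s=C\sqrt K$. If $M$ is large, then outside a subset of $\mathcal G$ of probability $K^{-C_0-1}$, the bounds (5) hold at level $m$ with an extra factor $\frac12$.

By Lemma A.1, the level keeps increasing, and $\Theta^\circ$ moves by at most $C\Lambda/m$ before the next grid point. So (5) persists until then. To start the induction, take $\mathcal G$ to be the event (4). On it, the observables at time zero are $Cd^{-1/2}$-Lipschitz by inspection. A union bound over the grid finishes the proof. ∎

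### A.3 Proof of Theorem 3.1

We need a lower bound that matches (5). We obtain it by Gaussian integration by parts, in the spirit of Cacoullos (1982).

**Proposition A.4.** *W.h.p., $\|X\|_F\ge cK\Lambda(m)$ at all admissible levels $m\in[\sqrt{\log K},\ \omega K]$.*

*Proof.* Fix such a level, and let $\mathcal G$ be the event of regularity up to it. By Proposition A.3, $\mathbb P(\mathcal G^c)=o(1)$ uniformly in the level. Put
$$f=e_1-e_2,\qquad g=e_3-e_4,\qquad E=(fg^T+gf^T)\Pi .$$
Let $F$ be the value of $\langle E,Z\rangle=\langle E,X\rangle$ at this level.

*Step 1: $V_E$ nearly solves the linearized flow.* Let $\mathcal C$ be the Hessian of $\mathcal L$ in $Z$. Write $\partial V_E[\delta]$ for the derivative of $V_E$ in direction $\delta$, with $E$ held fixed. Along a regular trajectory, the linearized flow is
$$\dot\delta=\partial V_R[\delta]-V_{\mathcal CJ\delta}.$$
Start it at $\delta(0)=V_E(\theta(0))$. Then $r=\delta-V_E(\theta)$ starts at zero and solves the same equation with the additional forcing
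$$\partial V_R[V_E]-\partial V_E[V_R]-V_{\mathcal C\mathcal KE}.\tag{11}$$

Writing $W_{i:j}=W_i\cdots W_j$, layer $l$ of $\partial V_E[V_R]$ is
$$\sum_{k>l}W_{k-1:l+1}^TH_k\,(R^TA_kA_k^TE)\,H_l^T+\sum_{k<l}A_l^T\,(EH_k^TH_kR^T)\,A_kW_{l-1:k+1}^T .$$
Exchanging $E$ and $R$ transposes the matrices in parentheses. These matrices become symmetric when $R$ is replaced by $\alpha\Pi$ and the Gram matrices by their group averages. So the difference of the first two terms of (11) has norm at most $C\alpha\rho^{2N-3}(x+\eta)$.

For the third term, $m^{-\gamma}\mathcal KE$ is a sum of matrices $uv^T$ with $u=\mathsf A_lf$ and $v=\mathsf H_l\Pi^Tg$, and of the same with $f,g$ exchanged. Both vectors have bounded norm. By (5), the entries of $u$ outside $\{1,2\}$ are $O(x/m)$, and so are the entries of $v$ outside classes $3,4$. Column $j$ of $\mathcal C(uv^T)$ has norm at most
$$2|v_j|\sum_kP_{kj}|u_k-u_{k_j}|\le C\alpha|v_j|\big(|u_{k_j}|+1/K+x/m\big).$$
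For each $j$, one of $v_j$ and $u_{k_j}$ is $O(x/m)$. Summing squares gives $\|\mathcal C(uv^T)\|_F\le C\alpha(x/m+1/K)$.

Thus (11) has norm at most $C\alpha\rho^{2N-3}(x+\eta+m/K)$. Since $\mathcal C\succeq0$, inequality (2) and Lemma A.1 give
$$\frac{d}{d\log m}\,\frac{|r|}{\rho^{N-1}}\le C\chi\,\frac{|r|}{\rho^{N-1}}+C\Big(x+\eta+\frac mK\Big).$$
By (3), $|r|\le C\omega\rho^{N-1}$.

*Step 2: the response of $F$.* At the chosen level $b=o(1)$, so Lemma A.6(ii) gives $|V_E|\ge\|A_0^TE\|_F\ge\rho^{N-1}$. For small $\omega$,
$$\langle E,J\delta\rangle=|V_E|^2+\langle V_E,r\rangle\ge m^\gamma/2 .$$
The hitting time of the level is locally smooth in $\theta(0)$, because $\dot m>0$. At fixed time, the variation of the level is at most
$$\frac{\|J\delta(t)\|_F+\|J\delta(0)\|_F}{\sqrt{K-1}}\le\frac{Cm^\gamma}{\sqrt K}.$$
Since $|\langle E,dZ/dm\rangle|\le C$, the change in hitting time contributes $o(m^\gamma)$. On $\mathcal G$ we therefore have
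$$\langle\nabla_{\theta(0)}F,\ V_E(\theta(0))\rangle\ge m^\gamma/4.\tag{12}$$

*Step 3: integration by parts.* Extend $F$ from $\mathcal G$ as a $C\Lambda$-Lipschitz function of $\xi$. The extension has the same gradient almost everywhere on $\mathcal G$. Since $\mathbb E|V_E(\theta(0))|^2\le C\epsilon^{2N-2}$, the complement of $\mathcal G$ contributes $o(\Lambda\sqrt D)=o(m^\gamma)$ to the expectation of the left side of (12).

Layer $l$ of $V_E$ does not depend on $W_l$, so $V_E$ is divergence-free. Also $\langle\theta,V_E\rangle=N\langle E,Z\rangle$, and $\mathbb E\langle E,Z(0)\rangle^2=\epsilon^{2N}\|E\|_F^2/d$. Gaussian integration by parts and Cauchy–Schwarz give
$$cm^\gamma\le\mathbb E\langle\nabla F,V_E\rangle=\frac{Nd}{\epsilon^2}\,\mathbb E\big[F\,\langle E,Z(0)\rangle\big]\le C\sqrt D\,(\mathbb EF^2)^{1/2}.$$
So $\mathbb EF^2\ge c\Lambda^2$. By (10), $\mathbb EF^4\le C\Lambda^4$, and hence $\mathbb E[F^2;\mathcal G]\ge c\Lambda^2$.

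*Step 4: all entries.* $F$ is a bounded combination of $8n$ wrong-label entries of $X$. The symmetry group acts transitively on such entries, so $\mathbb E[\|X\|_F^2;\mathcal G]\ge cK^2\Lambda^2$.

By Lemma A.2, $\|X\|_F$ is $C\sqrt K\Lambda$-Lipschitz on $\mathcal G$. A nonnegative Lipschitz extension has variance at most $CK\Lambda^2$, and therefore mean at least $cK\Lambda$. It exceeds half its mean with probability at least $1-e^{-cK}$. Take a union bound over the grid of Proposition A.3. Between grid points, $\|X\|_F$ changes by at most $C\sqrt K\Lambda$. ∎

*Proof of Theorem 3.1.* For a small constant $c_1$, the level $c_1\tau_*$ is admissible and at most $\omega K$. On regular trajectories,
$$\mathcal L\asymp K\log\big(1+Ke^{-\mu/\sqrt n}\big).$$
So $\tau$ exceeds $c\tau_*$ by the time this level is reached. Up to that time, $\tau\ge\log K$ implies $\tau=\mu/\sqrt n-2\log K+O(1)$, and hence $m\asymp\tau$. Propositions A.3 and A.4 give
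$$\|\hat Z-\hat\Pi\|_F\asymp\frac{\|X\|_F}{\sqrt K\,m}\asymp\eta(m)\asymp\sqrt{K/D}\;m^{\gamma-1}.\tag{13}$$
When $\mathcal L=K^{-p}$, both $\eta$ and $b$ tend to zero, and Lemma A.6(iii) gives the last assertion. ∎

### A.4 Proof of Theorem 3.2

The hypothesis makes $K^B$ admissible. By Proposition A.3, w.h.p. the trajectory reaches this level with $\|X\|_F\le\sqrt nK$. From here the argument is deterministic.

Let $\mathcal K_0E=E+L\,E\Pi^T\Pi$. This operator has eigenvalues $1$ and $N$, and $\mathcal K_0\Pi=N\Pi$. We show that $Q=\langle X,\mathcal K_0^{-1}X\rangle$ never exceeds $K^6$.

Suppose $Q\le K^6$ and $\mu\ge K^B/2$. For large $B$, Lemma A.6(iii) with $m=\mu$ gives $\mathcal K=\mu^\gamma(\mathcal K_0+O(K^{-5}))$. Put $\ell=\sum_j(1-P_{k_jj})$, so that $\|R\|_F\le2\ell$ and $\langle\Pi,R\rangle=\ell/\sqrt n$. Since $\mathcal K_0^{-1}X\perp\Pi$,
$$\dot\mu\ge c\mu^\gamma\ell/K,\qquad \tfrac12\dot Q\le\mu^\gamma\big(\langle X,R\rangle+CK^{-5}\|X\|_F\,\ell\big).\tag{14}$$

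For $k\ne k_j$, let $q_{kj}=X_{kj}-X_{k_jj}$, and let $\bar q$ be the largest of these. They sum to zero, because $X\perp\Pi$. Since $X$ has centered columns,
$$\|X\|_F\le\sum|q_{kj}|\le2nK^2\bar q .$$
We have $P_{kj}=P_{k_jj}e^{-\mu/\sqrt n}e^{q_{kj}}$ and $P_{k_jj}\in[\frac12,1]$. Using $qe^q\ge-1$,
$$-\langle X,R\rangle=\sum P_{kj}q_{kj}\ge e^{-\mu/\sqrt n}\big(\tfrac12\bar qe^{\bar q}-nK^2\big),\qquad \tfrac12\le e^{\mu/\sqrt n}\,\ell\le nK^2e^{\bar q}.$$

If $Q=K^6$, then $\|X\|_F\ge K^3$ and $\bar q\ge K/(2n)$. The last display then gives $\langle X,R\rangle\le-cK^{-4}\|X\|_F\,\ell$. By (14), $\dot Q<0$.

Hence $Q\le K^6$ forever. Also $\dot\mu\ge c\mu^\gamma e^{-\mu/\sqrt n}/K$, which forces $\mu\to\infty$. Therefore $\hat Z\to\hat\Pi$. By Lemma A.6(iii), every limit point of $\theta/|\theta|$ is a DNC configuration. ∎

### A.5 Proof of Theorem 3.3

The usual normalized margin is too weak here, because $|\theta|$ counts the many inactive directions of the hidden layers. We normalize instead by the norm
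$$|\theta|_\star^2=\sum_l\sum_{i=1}^{K-1}\sigma_i(W_l)^2\ \le\ |\theta|^2 .$$
Let $\lambda=-\log(e^{\mathcal L}-1)$ be the smoothed margin of Lyu & Li (2020), and put
$$\mathcal M=\sqrt n\,\lambda\,\big(N(K-1)\big)^{N/2}\big/|\theta|_\star^N,\qquad \nu=\langle R,Z\rangle.$$

**Lemma A.5.** *Once $\mathcal L<\log2$, every margin $Z_{k_jj}-Z_{kj}$ is at least $\lambda>0$, and for almost every $t$,*
$$\frac d{dt}\log\mathcal M\ \ge\ \frac{\|Z\|_F^2\,\|d\hat Z/dt\|_F^2}{2N\nu\,\max_l\|W_l\|^{2N-2}}\ \ge\ 0 .$$

*Proof.* Each sample's loss $\ell_j$ is at most $\mathcal L$, so its margins are at least $\lambda$. Hence
$$\nu=\sum_{j,k}P_{kj}(Z_{k_jj}-Z_{kj})\ge\lambda\sum_j(1-e^{-\ell_j})\ge\lambda(1-e^{-\mathcal L}).$$
Since $\dot\lambda=|\dot\theta|^2/(1-e^{-\mathcal L})$, we get $\dot\lambda/\lambda\ge|\dot\theta|^2/\nu$.

Let $\mathsf P_l$ be the orthogonal projection onto the row space of $A_l$, which has dimension at most $K-1$. Put $\tilde\theta=(\mathsf P_lW_l)_l$. Then $|\tilde\theta|\le|\theta|_\star$ and $J\tilde\theta=NZ$, so $\langle\dot\theta,\tilde\theta\rangle=N\nu$.

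Let $\psi$ be the angle between $\dot\theta$ and $\tilde\theta$. Since $\frac d{dt}|\theta|_\star\le|\dot\theta|$,
$$\frac d{dt}\log\mathcal M\ge\frac{|\dot\theta|^2}\nu-\frac{N|\dot\theta|}{|\tilde\theta|}=\frac{|\dot\theta|^2}\nu(1-\cos\psi)\ge\frac{|\dot\theta|^2\sin^2\psi}{2\nu}.$$
The component of $\dot\theta$ along $\tilde\theta$ only rescales $Z$. Therefore $\|Z\|_F\|d\hat Z/dt\|_F\le\|J\|\,|\dot\theta|\sin\psi$. Finally, $\|J\|^2\le N\max_l\|W_l\|^{2N-2}$. ∎

*Step 1: choosing a level.* Let $m_*$ be the largest admissible level, and let starred quantities be evaluated there. The bounds on $D$ give
$$m_*\asymp\tau_*,\qquad m_*/\log K\to\infty,\qquad m_*\le CK(\log K)^{-4/\gamma}=o(K/\log^2K).$$
We claim that
$$b_*^2+\frac{\log K}{m_*}=o(\eta_*^2).\tag{15}$$
This is immediate if $\eta_*=\omega$. Otherwise $x_*=\omega$, so
$$m_*\asymp(D/\log K)^{1/(2\gamma)},\qquad \eta_*^2=\frac{\omega^2K}{m_*^2\log K}.\tag{16}$$
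Then $\log K/m_*=o(\eta_*^2)$, and $b_*/\eta_*\asymp\epsilon^2m_*^{\gamma-1}\sqrt{\log K/K}$. This ratio tends to zero in each permitted case:

- If $L\le3$, then $\gamma-1\le\frac12$ and $m_*=o(K/\log^2K)$.
- If $\epsilon\le K^{-1/4}$, it suffices that $\gamma-1<1$.
- If $D\le K^2$, then $m_*^{\gamma-1}\le CK^{(L-1)/(2L)}$.

*Step 2: the margin overtakes DNC.* Let $m_0=e^{-T}m_*$ for a large constant $T$, and put $\eta_0=\eta(m_0)=e^{-(\gamma-1)T}\eta_*$. At level $m_0$ we have $\sqrt n\lambda\ge\mu-C\log K>0$. Lemma A.6(iv) and (15) give
$$\log\mathcal M(m_0)\ge-C\eta_0^2-o(\eta_*^2).$$

Between $m_0$ and $m_*$, we have $\|Z\|_F^2\ge cKm^2$, $\nu\le CK\alpha m$ and $\dot m\asymp\alpha m^\gamma$. With $s=\log m$, Lemma A.5 becomes
$$\frac d{ds}\log\mathcal M\ge c\,\|d\hat Z/ds\|_F^2.$$
By (13), $\hat Z$ moves a distance at least $c\eta_*-C\eta_0$ over this interval. For large $T$, Cauchy–Schwarz gives
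$$\log\mathcal M(m_*)\ge\Big(\frac cT-Ce^{-2(\gamma-1)T}-o(1)\Big)\eta_*^2 .$$
Fix $T$ so that $c/T$ is at least twice the second term. Since $\mathcal M$ is nondecreasing, $\log\mathcal M\ge c\eta_*^2$ at all later times.

*Step 3: the limit.* By Theorem 2.2, every limit direction is that of a KKT point of (1). In the notation of Lemma A.7, this point has smallest margin $1$, and $|\theta|_\star^2=|\theta|^2=Nn^{1/N}\phi$. Since $\lambda$ is at most the smallest margin, homogeneity gives $\lim\mathcal M\le((K-1)/\phi)^{N/2}$. Thus
$$\phi\le(K-1)e^{-g},\qquad g=c\eta_*^2\in(0,1).$$
DNC with unit margin has $\phi=K-1$, so the limit has a strictly larger normalized margin.

Let $r$ be its rank, and put $k=K-r\ge1$. If $k\le gK/4$, then $r\ge Ke^{-g/2}$, and Lemma A.7 gives $gK/4\le\log\binom Kk$. So in all cases
$$k\log(eK/k)\ge gK/4 .$$
If $\eta_*=\omega$, this gives $k\ge cK$. Otherwise (16) gives, for large $K$,
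$$k\ge cK^2D^{-1/\gamma}(\log K)^{1/\gamma-2}\ge K^2D^{-1/\gamma}/\log^2K\ge\log^{3/2}K.$$
Finally, if $D\le K^\gamma/\log K$, then (16) would force $\eta_*\to\infty$. In that range we must have $\eta_*=\omega$, and hence $k\ge cK$. ∎

### A.6 Supporting Lemmas

**Lemma A.6.** *Suppose $\|\Gamma_l\|\le9\epsilon^2$ for all $l$. Let $m>0$ satisfy $\vartheta:=\|Z/m-\Pi\|+\epsilon^2m^{-2/N}\le4$. After dividing every layer by $m^{1/N}$, the following hold in operator norm.*

*(i) $\|W_l\|\le1+C\vartheta$.*

*(ii) $A_lA_l^T=S+O(\vartheta)$, $\ \Pi H_l^TH_l=\Pi+O(\vartheta)$, and $W_l^TW_lH_l\Pi^T=H_l\Pi^T+O(\vartheta)$.*

*(iii) $W_l=U_{l+1}U_l^T+O(\vartheta^c)$ for some DNC configuration with $\rho=1$.*

*(iv) If $m=\mu$ and $\vartheta$ is sufficiently small, then $|\theta|_\star^2\le N(K-1)(1+C\vartheta^2)$.*

*Proof.* After rescaling, $\|\Gamma_l\|\le9\vartheta$. The numbers $\|W_l\|^2$ therefore agree up to $O(\vartheta)$. Let $r=\max(1,\max_l\|W_l\|)$. Repeatedly substituting $W_{l-1}W_{l-1}^T=W_l^TW_l-\Gamma_l$ gives
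$$ZZ^T=(W_LW_L^T)^N+O(\vartheta r^{2N-2}).$$
Hence $r\le C$. The same substitution gives the following, each up to $O(\vartheta)$:
$$A_lA_l^T=S(W_LW_L^T)^{L-l},\quad H_l^TH_l=(W_0^TW_0)^l,\quad Z^TZ=(W_0^TW_0)^N,\quad W_l^TW_lH_l=H_lW_0^TW_0 .$$
In particular, $(W_LW_L^T)^N=S+O(\vartheta)$ and $(W_0^TW_0)^N=\Pi^T\Pi+O(\vartheta)$.

For $Q\succeq0$, we have $Q-I=(Q^N-I)(I+Q+\dots+Q^{N-1})^{-1}$, and the inverse has norm at most one. So $W_LW_L^T=S+O(\vartheta)$ and $\Pi W_0^TW_0=\Pi+O(\vartheta)$. This proves (i) and (ii).

For (iii) we may assume that $\vartheta$ is small. Take polar decompositions $H_l\Pi^T=U_lG_l$ for $l\le L$, and put $U_N=S$. By (ii), $G_l=S+O(\vartheta)$, and so $W_lU_l=U_{l+1}+O(\vartheta)$. Taking $N$-th roots above gives $W_0^TW_0=U_0U_0^T+O(\vartheta^{1/N})$.

Now suppose $W_l^TW_l=U_lU_l^T+O(\vartheta')$ with $\vartheta\le\vartheta'\le1$. Then $W_l=U_{l+1}U_l^T+O(\sqrt{\vartheta'})$. For $l<L$, this gives $W_{l+1}^TW_{l+1}=U_{l+1}U_{l+1}^T+O(\sqrt{\vartheta'})$. Induction on $l$ proves (iii).

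For (iv), write $W_l^TW_l$ in blocks $B_{ij}$, adapted to the range of $U_l$ and its complement. By (ii) and (iii),
$$B_{11}=I+O(\vartheta),\qquad B_{12}=O(\vartheta),\qquad B_{22}=O(\vartheta^c).$$
Therefore $W_l^TW_l\preceq\operatorname{diag}(B_{11}+C\vartheta^2I,\ B_{22}+\frac14I)$. Its top $K-1$ eigenvalues thus sum to at most $\|W_lU_l\|_F^2+CK\vartheta^2$.

Put $G_N^2=\Pi Z^TZ\Pi^T$. Taking inverses on $1_K^\perp$,
$$\|W_lU_l\|_F^2=\operatorname{tr}(G_{l+1}^2G_l^{-2})=K-1+\operatorname{tr}G_{l+1}^2-\operatorname{tr}G_l^2+O(K\vartheta^2).$$
The sum over $l$ telescopes, and $\operatorname{tr}G_0^2=K-1$. Since $m=\mu$, the rescaled $Z-\Pi$ is orthogonal to $\Pi$. So $\operatorname{tr}G_N^2\le\|Z\|_F^2\le(K-1)(1+\vartheta^2)$, which proves (iv). ∎

**Lemma A.7.** *At a KKT point of (1), the smallest margin is $1$, and $Z=\bar Z\otimes1_n^T$ for some $K\times K$ matrix $\bar Z$. Let $r=\operatorname{rank}\bar Z$ and $\phi=\sum_i\sigma_i(\bar Z)^{2/N}$. Then every layer has rank $r$, $|\theta|^2=Nn^{1/N}\phi$, and*
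$$r\log(r/\phi)\le\log\binom Kr .$$

*Proof.* The KKT conditions say that $\theta=V_G$, where $G=\sum\lambda_{kj}(e_{k_j}-e_k)e_j^T$, and the multipliers $\lambda_{kj}\ge0$ are supported on active constraints. Some constraint is active, since $\theta\ne0$.

Each column of $W_0$ satisfies the KKT conditions of a strictly convex problem that depends only on its label. Hence $Z=\bar ZY$. The equation $\theta=V_G$ also gives $\Gamma_l=0$ and $W_LW_L^T=GZ^T$. So every layer has nonzero singular values $\sigma_i(Z)^{1/N}$, which gives the claims on rank and norm.

Put $p=2/N$ and $\bar G=n^{-1/N}GY^T$. Then $\bar G\bar Z^T=(\bar Z\bar Z^T)^{1/N}$. Complementary slackness gives $\operatorname{tr}\bar G=\langle\bar G,\bar Z\rangle=\phi$. For the compact SVD $\bar Z=U\Sigma V^T$, we have $U^T\bar GV=\Sigma^{p-1}$.

Column $i$ of $\bar G$ is $\bar G_{ii}$ times a convex combination of the vectors $e_i-e_k$. Matrices with columns of the form $e_i-e_k$ are incidence matrices, and so are totally unimodular. By multilinearity and the AM–GM inequality, every $r\times r$ minor of $\bar G$ has absolute value at most $(\phi/r)^r$.

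The squared maximal minors of $U$ sum to one, and so do those of $V$. We now use AM–GM on the left, and Cauchy–Binet with Cauchy–Schwarz on the right:
$$(r/\phi)^{r(1-p)/p}\le\prod_i\sigma_i(\bar Z)^{p-1}=\det(U^T\bar GV)\le\binom Kr(\phi/r)^r .$$
Thus $(r/\phi)^{r/p}\le\binom Kr$, and the claim follows because $p<1$. ∎
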